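\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\pred}{\widehat{y}}
\newcommand{\LD}{\underline{\Delta}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Rel}{\mathbf{Rel}}
\newcommand{\Off}{\mathrm{Off}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\Ent}{Ent}
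\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Online Nonparametric Regression without Sequential Complexities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax regret in online regression is governed by sequential complexities, which can be much larger than their classical counterparts. We show that the gap disappears, even in the regime of fast rates, when the class is the unit ball of a UMD space and the set of covariates is arbitrary. For square loss, one forecaster attains on every sequence, up to a constant, the minimax regret of a forecaster that is given the realized covariates in advance. A log-determinant formula determines this regret up to constants. Moreover, the sequential fat-shattering dimension is bounded by classical entropy at a proportional scale. The main tool is a decoupling inequality for offset Rademacher complexity.

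We also determine what remains true without the UMD property. In a space of Rademacher type $\tau$, classical entropy of order $\beta^{-p}$ yields the classical rates online whenever $p<\tau$. For every $\tau<2$, regret can be linear at $p=\tau$.
\end{abstract}

\section{Introduction}

We consider regression on an arbitrary sequence. In each of $n$ rounds a forecaster sees a covariate $x_t\in\X$, announces a number $\pred_t$, and then learns the outcome $y_t$. Its regret against a class $\F$ under a loss $\ell$ is
\[
\Reg_n=\sum_{t=1}^n\ell(\pred_t,y_t)-\inf_{f\in\F}\sum_{t=1}^n\ell(f(x_t),y_t).
\]

Rakhlin and Sridharan \cite{RS14,RS15} bounded minimax regret by an offset Rademacher complexity and derived rates from the growth of sequential entropy. Both notions are defined on binary trees, because the adversary may choose each covariate after seeing the past. For square loss, the resulting bounds have the same form as those for i.i.d.\ data \cite{RSTsy}, with sequential entropy in place of classical entropy. The authors of \cite{RS15} asked for a better understanding of this coincidence.

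The coincidence is conditional on the two entropies being comparable, and they need not be. Functions of bounded variation have classical entropy of order $1/\beta$, yet force linear regret. The basic question is therefore when the sequential theory reduces to the classical one.

We answer it in terms of the normed space whose unit ball is $\F$. The main condition is unconditionality of martingale differences (UMD). It holds for Hilbert spaces and for Lebesgue, Sobolev, Besov and Schatten spaces with exponents in $(1,\infty)$.

\begin{corollary}[Informal]
Let $\F$ be the unit ball of a normed space of functions on any set $\X$.
\begin{itemize}
\item If the space is UMD, then for square loss one forecaster does as well on every sequence, up to a constant factor, as the minimax bound for a forecaster that knows $x_1,\dots,x_n$ from the start.
\item If the space is UMD and classical entropy is $O(\beta^{-p})$, then so is the sequential fat-shattering dimension. This holds for every $p>0$.
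\item If the space only has type $\tau$, the last implication still holds for $p<\tau$. For each $\tau<2$ it can fail at $p=\tau$.
\end{itemize}
\end{corollary}

The first statement assumes nothing about the growth of entropy. It implies that the rates of \cite{RS15} hold in terms of the ordinary empirical entropy of the covariates that actually occur. For example, if that entropy is $O(\beta^{-p})$ with $p<2$, square-loss regret is $O(n^{p/(p+2)})$, however large the class is elsewhere on $\X$.

The UMD property was brought into online learning by Foster, Rakhlin and Sridharan \cite{ZigZag}, who used it to bound regret by empirical Rademacher complexity. Such bounds do not use the curvature of the loss and are typically at least of order $\sqrt n$. The obstacle to faster rates is that the offset depends on the path, so the quantity to be decoupled is no longer the norm of a martingale. We overcome this with an inequality for the triangular part of a matrix.

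Section~\ref{sec:prelim} sets up notation. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds, and Section~\ref{sec:rates} combines them into rates. The forecaster appears in Section~\ref{sec:algo}, and Section~\ref{sec:discussion} discusses earlier work. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions and Definitions}

Let $(\B,\|\cdot\|)$ be a real normed space with closed unit ball $\F$. Each $x\in\X$ acts on $\B$ as a linear functional $f\mapsto f(x)$ with $|f(x)|\le\|f\|$. Up to closure, every convex symmetric class of $[-1,1]$-valued functions has this form.

Predictions and outcomes lie in $[-1,1]$. The loss is convex in its first argument, with subgradients $|\partial\ell|\le G$. As in \cite{RS15}, its curvature is described by a function $\LD\ge0$ such that
\[
\ell(b,y)\ge\ell(a,y)+\partial\ell(a,y)(b-a)+\LD(b-a).
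\]
For square loss, $G=4$ and $\LD(z)=z^2$.

Throughout, $\epsilon_t,\epsilon'_t$ are Rademacher variables and $g_t$ are standard Gaussians, all independent. A tree $\x$ of depth $n$ is a sequence of maps $\x_t(\epsilon)=\x_t(\epsilon_1,\dots,\epsilon_{t-1})$. We often omit the argument, and we write $\x(\epsilon)$ for the sequence of $n$ labels along the path $\epsilon$.

\begin{definition}
The \emph{decoupling constant} of $\B$ is the least $U\in[1,\infty]$ such that every $\B$-valued tree $\bu$ of finite depth satisfies
\begin{equation}\label{eq:U}
\E\Big\|\sum_t g_t\bu_t(\epsilon)\Big\|\le U\max_\epsilon\Big\|\sum_t\epsilon_t\bu_t(\epsilon)\Big\|.
\end{equation}
\end{definition}

This is a form of one of Garling's randomized UMD conditions \cite{Garling}. Recall that a space is UMD if changing the signs of the differences of a martingale changes its $L_2$ norm by at most a constant factor. Averaging over the signs gives \eqref{eq:U} with $\epsilon'_t$ in place of $g_t$. UMD spaces have finite cotype, so their Gaussian and Rademacher averages are comparable \cite{HNVW}. Hence $U<\infty$ in every UMD space.

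The space has \emph{type} $\tau\in[1,2]$ with constant $T$ if $(\E\|\sum_i\epsilon_if_i\|^2)^{1/2}\le T(\sum_i\|f_i\|^\tau)^{1/\tau}$ for all finite sequences in $\B$. This condition involves only independent sums.

\subsection{Minimax Formulation}

We compare two values:
\[
V_n=\inf\ \sup_{x_{1:n},\,y_{1:n}}\Reg_n,\qquad V(x_{1:n})=\inf\ \sup_{y_{1:n}}\Reg_n .
\]
Both infima are over deterministic forecasters that know $n$. In the \emph{fixed-design} value $V(x_{1:n})$, the forecaster also knows all the covariates and their order. Clearly $V(x_{1:n})\le V_n$.

\subsection{Sequential and Classical Complexities}

For $\lambda>0$, an $\X$-valued tree $\x$ and a real-valued tree $\bmu$, the offset Rademacher complexity \cite{RS14} is
\[
\Off_\lambda(\x,\bmu)=\E\sup_{f\in\F}\sum_{t=1}^n\Big[\epsilon_t\big(f(\x_t)-\bmu_t\big)-\frac\lambda2\big(f(\x_t)-\bmu_t\big)^2\Big].
\]
The sequential fat-shattering dimension $\fat_\beta(\F)$ is the largest depth of a tree $\x$ for which there are a real-valued tree $\bw$ and functions $f^\epsilon\in\F$ with
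\begin{equation}\label{eq:shatter}
\epsilon_t\big(f^\epsilon(\x_t)-\bw_t\big)\ge\beta/2\qquad\text{for all $\epsilon$ and $t$.}
\end{equation}

On the classical side, $H(\beta;x_{1:n})$ is the logarithm of the covering number of $\F$ at radius $\beta$ in $L_2$ of the empirical measure of $x_{1:n}$. The supremum of this log-covering number over all finitely supported probability measures is denoted by $H(\beta)$.

For a matrix $A$ with singular values $\sigma_1\ge\sigma_2\ge\dots$, put
\[
\ld(A)=\sum_k\log\big(1+\sigma_k(A)\big)=\log\det\big(\Id+(AA^\top)^{1/2}\big).
\]

\begin{definition}
The \emph{determinant complexity} of $\F$ on $x_{1:n}$ is
\[
\D_\lambda(x_{1:n})=\sup\Big\{\ld(\lambda A):\ A_{ti}=v_i(x_t),\ \ m\ge1,\ v_1,\dots,v_m\in\B,\ \ \E\Big\|\sum_ig_iv_i\Big\|\le1\Big\}.
\]
\end{definition}

Here $AA^\top$ is the covariance matrix, on the design, of a Gaussian process whose expected norm is at most one. No trees are involved. The quantity is finite because $\sum_iA_{ti}^2\le\pi/2$, and it does not decrease when points are added. Since $\ld(cA)\le\max(1,c)\ld(A)$ for $c\geq 0$, arbitrary vectors $v_i$ satisfy
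\begin{equation}\label{eq:scale}
\ld(\lambda A)\le\Big(1+\E\Big\|\sum_ig_iv_i\Big\|\Big)\D_\lambda(x_{1:n}).
\end{equation}

\section{Upper Bounds}\label{sec:upper}

\subsection{Decoupling the Offset}

In this subsection $U<\infty$. Our main inequality bounds the offset complexity of a tree by the average classical complexity of its paths.

\begin{theorem}\label{thm:decouple}
For every $\lambda>0$ and all trees $\x$ and $\bmu$,
\[
\Off_\lambda(\x,\bmu)\le\frac{24\,U}{\lambda}\,\E\,\D_\lambda\big(\x(\epsilon)\big).
\]
\end{theorem}

The proof expands the maximizer as a martingale $f_0+\sum_s\epsilon_s\bu_s$ and forms the matrix $A_{ts}=\bu_s(\x_t)$. The linear term of the offset process becomes the trace of $A$. The quadratic term controls only the entries with $s\ge t$, but these are enough. Write $A^+$ for the upper triangular part of $A$, including the diagonal, and $\|\cdot\|_F$ for the Frobenius norm.

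\begin{lemma}\label{lem:matrix}
Every real square matrix satisfies $\tr A-\frac12\|A^+\|_F^2\le2\ld(A)$.
\end{lemma}

The left side depends on the order of the rounds and the right side does not. This step removes the sequential structure. The next lemma relates singular values to empirical entropy.

\begin{lemma}\label{lem:entropy}
Let $A$ be as in the definition of $\D_\lambda(x_{1:n})$. For all $\beta,\rho>0$,
\begin{equation}\label{eq:entropy}
\sum_k\log\Big(1+\frac{\sigma_k(A)^2}{\rho^2}\Big)\le2H(\beta;x_{1:n})+2+\frac{4n\beta^2}{\rho^2}.
\end{equation}
If $H(\beta;x_{1:n})\le(a/\beta)^p$ for all $\beta>0$, then $\sigma_k(A)\le e^4a\sqrt n\,k^{-1/2-1/p}$, and
\[
\D_\lambda(x_{1:n})\le C_p\begin{cases}(a^2\lambda^2n)^{p/(p+2)},&p<2,\\ a\lambda\sqrt n\log(en),&p=2,\\ a\lambda\,n^{1-1/p},&p>2.\end{cases}
\]
\end{lemma}

The same two lemmas compare sequential and classical complexity at a single scale.

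\begin{theorem}\label{thm:fat}
There are absolute constants $c,C>0$ such that, for all $\beta>0$,
\[
\fat_\beta(\F)\le C\big(1+H(c\beta/U)\big).
\]
\end{theorem}

In the other direction, $H(\beta)\le C\,\fat_{c\beta}(\F)\log(2/\beta)$ for $\beta<1$. This follows from \cite{MV}, since the classical fat-shattering dimension is at most the sequential one. Also, sequential $\ell_\infty$ entropy on trees of depth $n$ is at most $\fat_\beta(\F)\log(2en/\beta)$ \cite{RST}. So in a UMD space all these quantities have the same polynomial growth in $1/\beta$.

\subsection{Without Decoupling}

When $U=\infty$, the two theories still agree in a range of exponents set by the type.

\begin{theorem}\label{thm:type}
Suppose $\B$ has type $\tau$ with constant $T$, and $H(\beta)\le(a/\beta)^p$ for all $\beta>0$, where $0<p<\tau$. Then for all $\beta,\lambda>0$ and all trees of depth $n$,
\[
\fat_\beta(\F)\le C\beta^{-p},\qquad\Off_\lambda(\x,\bmu)\le\frac C\lambda(\lambda^2n)^{p/(p+2)},
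\]
where $C$ depends only on $a,p,\tau,T$.
\end{theorem}

A classical cover approximates a random function well at an \emph{independent} random point. On a tree, the function and the point are dependent. The following lemma removes the need for independence. We write $I(\cdot\,;\cdot)$ for mutual information.

\begin{lemma}\label{lem:sums}
Under the assumptions of Theorem~\ref{thm:type}, let $(f,x)$ be any random pair taking finitely many values in $\F\times\X$. For each $\beta>0$ there is a random function $h$ with finitely many values, computed from $f$ and fresh randomness, such that
\[
\E\big(h(x)-f(x)\big)^2\le\beta^2,\qquad I(f;h)\le C\beta^{-p}.
\]
\end{lemma}

The proof hides $f$ in a sum with independent copies of itself. The copies are independent of $x$, so they can be described by classical covers and subtracted. Each doubling of the sum multiplies the entropy of these covers by $2^{p/\tau}$ and halves the share of information that concerns $f$. The total converges when $p<\tau$.

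\section{Lower Bounds}\label{sec:lower}

In this section the loss is the square loss. We first show that determinant complexity is unavoidable on every design and in every normed space. Neither the class nor the range of outcomes has to be enlarged.

\begin{lemma}\label{lem:lower}
For every $x_{1:n}$, we have $V(x_{1:n})\ge\frac1{64}\D_1(x_{1:n})$.
\end{lemma}

Next, competing with the fixed-design value requires some form of decoupling. The following is the square-loss version of an observation in \cite{ZigZag}.

\begin{proposition}\label{prop:necessary}
Let $\X$ be the unit ball of the dual space $(\B^*,\|\cdot\|_*)$. If some forecaster satisfies $\Reg_n\le C_0V(x_{1:n})$ on all sequences, then every $\X$-valued tree of depth $n$ satisfies
\[
\E\Big\|\sum_t\epsilon_t\x_t(\epsilon)\Big\|_*\le C_0\,\E\Big\|\sum_t\epsilon'_t\x_t(\epsilon)\Big\|_* .
\]
\end{proposition}

Finally, the range $p<\tau$ in Theorem~\ref{thm:type} cannot be extended.

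\begin{proposition}\label{prop:sharp}
For each $\tau\in[1,2)$ there are a space of type $\tau$ and constants $a,c>0$ such that $H(\beta)\le(a/\beta)^\tau$ for all $\beta>0$, while $V_n\ge cn$ for all $n$.
\end{proposition}

\section{Minimax Rates}\label{sec:rates}

The forecaster of Section~\ref{sec:algo} converts the bounds of Section~\ref{sec:upper} into regret guarantees.

\subsection{Square loss}

\begin{theorem}\label{thm:square}
Suppose $U<\infty$. For square loss there is a forecaster, which sees $x_t$ only in round $t$, such that on every sequence
\[
\Reg_n\le192\,U\,\D_1(x_{1:n})\le C\,U\,V(x_{1:n}),
\]
with $C$ an absolute constant. In particular,
\[
\frac1{64}\sup_{x_{1:n}}\D_1(x_{1:n})\le\sup_{x_{1:n}}V(x_{1:n})\le V_n\le192\,U\sup_{x_{1:n}}\D_1(x_{1:n}).
\]
\end{theorem}

\subsection{General losses}

\begin{theorem}\label{thm:rates}
Suppose $\LD(z)\ge K|z|^r$ with $K>0$ and $r\ge2$, and let $a,p>0$. If $U<\infty$, there is a forecaster with the following property. On every sequence whose covariates satisfy $H(\beta;x_{1:n})\le(a/\beta)^p$ for all $\beta>0$,
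\[
\frac1n\Reg_n\le C\,U\begin{cases}n^{-\frac r{2(r-1)+p}},&p<2,\\ n^{-1/2}\log(en),&p=2,\\ n^{-1/p},&p>2,\end{cases}
\]
where $C$ depends only on $a,p,r,G,K$. For $r=2$ the forecaster does not depend on $a$ or $p$.

If instead the assumptions of Theorem~\ref{thm:type} hold, then $\frac1nV_n\le Cn^{-\frac r{2(r-1)+p}}$, with $C$ depending also on $\tau$ and $T$.
\end{theorem}

These exponents are those of \cite{RS15}, where they are derived from a bound on sequential $\ell_\infty$ entropy over all trees. The first part of Theorem~\ref{thm:rates} needs only an $\ell_2$ cover of one sequence.

\subsection{Examples}

For balls in Sobolev and Besov spaces with exponents in $(1,\infty)$ and bounded point evaluations, $U$ is a constant. So the forecaster of Theorem~\ref{thm:square} benefits from any structure in the covariates that would help a fixed-design forecaster, such as lying near a low-dimensional set, without being told of it. The same holds for linear prediction with an $L_q$ or Schatten-$q$ constraint, $1<q<\infty$, in any dimension. These classes need not be totally bounded in the supremum norm.

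For the $\ell_1$ ball in $\mathbb R^N$ and the trace-norm ball of $N\times N$ matrices, $U=O(\log N)$. Indeed, these norms have cotype 2 and UMD constants $O(\log N)$, the latter by comparison with the exponent $1+1/\log N$ \cite{HNVW}. Not knowing the design therefore costs at most a factor $O(\log N)$ on every sequence.

\subsection{Remarks: Curvature and the Phase Transition}

Rakhlin and Sridharan \cite{RS15} asked for a geometric reason why curvature stops affecting the rates at $p=2$. Theorem~\ref{thm:decouple} suggests one. Its bound is built from $\lambda^{-1}\sum_k\log(1+\lambda\sigma_k)$, which tends to the trace norm $\sum_k\sigma_k$ as the curvature $\lambda$ tends to zero. Curvature thus discounts the directions with $\sigma_k>1/\lambda$ and has little effect on the rest. For the profile $\sigma_k\asymp\sqrt n\,k^{-1/2-1/p}$ of Lemma~\ref{lem:entropy}, the trace norm is dominated by the largest singular values when $p<2$, and by the smallest when $p>2$.

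\section{Relaxations and Algorithms}\label{sec:algo}

We use the method of relaxations \cite{RSS}, with a data-dependent target as in \cite{FRS}. Fix $\lambda>0$ and a function $\Phi:\X^n\to[0,\infty)$. For bounded $\psi:\F\to\mathbb R$ define
\[
\Rel_t(\psi)=\sup_{\x,\bmu}\E\Big[\sup_{f\in\F}\Big\{\psi(f)+\sum_{j=t+1}^n\Big(\epsilon_j(f(\x_j)-\bmu_j)-\frac\lambda2(f(\x_j)-\bmu_j)^2\Big)\Big\}-\Phi\big(x_{1:t},\x(\epsilon)\big)\Big],
\]
where the trees have depth $n-t$. Start with $\psi_0=0$. In round $t$:
\begin{enumerate}
\item Observe $x_t$, and let $\psi^{b,\eta}(f)=\psi_{t-1}(f)+\eta(f(x_t)-b)-\frac\lambda2(f(x_t)-b)^2$.
\item Predict a point $\pred_t=b\in[-1,1]$ at which $\Rel_t(\psi^{b,1})=\Rel_t(\psi^{b,-1})$.
\item Observe $y_t$, and set $\psi_t=\psi^{\pred_t,\eta_t}$ with $\eta_t=-\partial\ell(\pred_t,y_t)/G$.
\end{enumerate}

\begin{lemma}\label{lem:algo}
The prediction in step 2 exists. If $\Off_\lambda(\x,\bmu)\le\E\,\Phi(\x(\epsilon))$ for all trees of depth $n$, then on every sequence
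\[
\Reg_n\le G\,\Phi(x_{1:n})+n\sup_{|z|\le2}\Big\{\frac{G\lambda}2z^2-\LD(z)\Big\}.
\]
\end{lemma}

We do not claim that this forecaster is computationally efficient.

\section{Discussion and Related Work}\label{sec:discussion}

In a Hilbert space, the Vovk--Azoury--Warmuth forecaster \cite{Vovk01,AW} has regret bounded by a log-determinant of the realized Gram matrix. Theorem~\ref{thm:square} gives a guarantee of this kind in every UMD space and shows it is optimal on each design. Vovk \cite{Vovk07} treated Banach spaces through uniform convexity, which gives bounds no smaller than $\sqrt n$. Explicit forecasters with faster rates are known for H\"older and Besov balls \cite{GG,LGW}. They rely on covers in the supremum norm or on wavelet expansions.

The closest earlier work is \cite{ZigZag}. The idea of using martingale decoupling to obtain empirical complexity bounds comes from that paper, which treats the complexity without an offset and leaves curved losses open. Theorems~\ref{thm:decouple} and~\ref{thm:fat} reach the range $p<2$, where Rademacher complexity is of order $\sqrt n$ and no longer distinguishes between classes.

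For fixed designs, Jia, Polyanskiy and Rakhlin \cite{JPR} prove lower bounds for arbitrary classes with polynomial entropy, up to logarithms and with an enlarged range of outcomes. Mourtada \cite{Mourtada} characterizes the related Gaussian coding problem through the Wills functional. Neither work bounds the cost of adaptively chosen covariates.

Lemma~\ref{lem:sums} is motivated by one-way communication, where classical dimension governs the cost under product distributions \cite{KNR}. Its halving step is the usual direct-sum inequality for information. The passage from that lemma to Theorem~\ref{thm:type} is a chaining of mutual information, as in \cite{AAV}.

Two points are not settled here. First, Proposition~\ref{prop:necessary} is only a partial converse: we do not know whether the inequality it provides suffices for a bound $\Reg_n\le CV(x_{1:n})$. Second, for square loss and $p<2$ our rate is the optimal i.i.d.\ rate \cite{RSTsy}, but for $p\ge2$ our optimality claim concerns the fixed-design problem only.

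\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:decouple}}]
It suffices to bound the expectation with the supremum replaced by an arbitrary selection $f^\epsilon\in\F$. Let $f_t=\E[f^\epsilon\mid\epsilon_{1:t}]$, which lies in $\F$ by convexity. Write $f_t-f_{t-1}=\epsilon_t\bu_t(\epsilon)$, where $\bu$ is a $\B$-valued tree, and put $A_{ts}=\bu_s(\x_t)$. Then
\[
f^\epsilon(\x_t)-\bmu_t=\big(f_{t-1}(\x_t)-\bmu_t\big)+\sum_{s\ge t}\epsilon_sA_{ts}.
\]
The first term is determined by $\epsilon_{1:t-1}$, and for $s\ge t$ the entry $A_{ts}$ is determined by $\epsilon_{1:s-1}$. By orthogonality of martingale differences,
\[
\E\,\epsilon_t\big(f^\epsilon(\x_t)-\bmu_t\big)=\E A_{tt},\qquad\E\big(f^\epsilon(\x_t)-\bmu_t\big)^2\ge\E\sum_{s\ge t}A_{ts}^2 .
\]
So it remains to prove
\begin{equation}\label{eq:goal}
\E\Big[\tr(\lambda A)-\tfrac12\|\lambda A^+\|_F^2\Big]\le24\,U\,\E d_n,\qquad\text{where }d_t=\D_\lambda(\x_1,\dots,\x_t).
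\end{equation}

The sequence $d_t$ is nondecreasing, and $d_t$ is determined by $\epsilon_{1:t-1}$. For $j\in\mathbb Z$, let $J_j$ be the interval $\{t:2^{j-1}<d_t\le2^j\}$, and let $A_j$ be the principal submatrix of $A$ on $J_j$. If $d_t=0$, then $\x_t$ vanishes on $\B$ and $A_{tt}=0$. Dropping all entries outside the blocks $A_j$ therefore preserves the trace and does not increase $\|A^+\|_F$. Lemma~\ref{lem:matrix} and \eqref{eq:scale} now give
\[
\tr(\lambda A)-\tfrac12\|\lambda A^+\|_F^2\le2\sum_{j:J_j\ne\emptyset}\ld(\lambda A_j)\le2\sum_{j:J_j\ne\emptyset}2^j(1+N_j),\qquad N_j=\E_g\Big\|\sum_{s\in J_j}g_s\bu_s\Big\|.
\]

Fix $j$ and $t$. The event $\{\min J_j=t\}$ is determined by $\epsilon_{1:t-1}$. Condition on a prefix in this event. Then $(\mathbf 1\{s\in J_j\}\bu_s)_{s\ge t}$ is a tree, and its martingale sum is $f_{\max J_j}-f_{t-1}$, which has norm at most $2$. By \eqref{eq:U}, the conditional mean of $N_j$ is at most $2U$. Since $1+2U\le3U$, the left side of \eqref{eq:goal} is at most
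\[
6U\,\E\sum_{j:J_j\ne\emptyset}2^j\le6U\,\E\sum_{j:2^{j-1}<d_n}2^j\le24\,U\,\E d_n.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:matrix}}]
Let $A$ be $n\times n$ and $S=(AA^\top)^{1/2}$. Take the Cholesky factorization $(\Id+S)^2=RR^\top$, with $R$ lower triangular and $R_{tt}>0$. Then $\sum_t\log R_{tt}=\ld(A)$. The matrix $L=\Id-R^{-1}$ is lower triangular, so
\[
\tr A=\tr(R^{-1}A)+\sum_{s\ge t}L_{st}A_{ts}\le\tr(R^{-1}A)+\tfrac12\|L\|_F^2+\tfrac12\|A^+\|_F^2 .
\]
We have $(R^{-1})^\top R^{-1}=(\Id+S)^{-2}$. Hence $R^{-1}A$ has singular values $\sigma_k/(1+\sigma_k)$, and
\[
\tr(R^{-1}A)\le\sum_k\frac{\sigma_k}{1+\sigma_k}\le\ld(A).
\]
The same identity gives $\|R^{-1}\|_F^2\le n$. Therefore
\[
\tfrac12\|L\|_F^2=\tfrac12\Big(n-2\sum_tR_{tt}^{-1}+\|R^{-1}\|_F^2\Big)\le\sum_t\big(1-R_{tt}^{-1}\big)\le\sum_t\log R_{tt}=\ld(A).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:entropy}}]
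By Markov's inequality, $\sum_ig_iv_i\in2\F$ with probability at least $1/2$. The values of this random function on the design form the vector $Ag$. The restriction of $2\F$ to the design is covered by $e^H$ Euclidean balls of radius $2\beta\sqrt n$, where $H=H(\beta;x_{1:n})$. One of these balls, with center $z$, contains $Ag$ with probability at least $e^{-H}/2$. Thus
\[
\tfrac12e^{-H-2n\beta^2/\rho^2}\le\E\,e^{-|Ag-z|^2/(2\rho^2)}\le\prod_k\big(1+\sigma_k^2/\rho^2\big)^{-1/2}.
\]
The last step evaluates the Gaussian integral, which is largest at $z=0$. This proves \eqref{eq:entropy}.

Taking $\beta=ak^{-1/p}$ and $\rho^2=n\beta^2/k$ gives $k\log(1+\sigma_k^2/\rho^2)\le8k$, so $\sigma_k\le e^4\rho$. Consequently
\[
\D_\lambda(x_{1:n})\le\sum_{k=1}^n\log\big(1+e^4a\lambda\sqrt n\,k^{-1/2-1/p}\big).
\]
For $p<2$, bound the sum by the convergent integral over $(0,\infty)$ and rescale the variable. For $p\ge2$, use $\log(1+z)\le z$.
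\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fat}}]
Take trees of depth $d\ge1$ and functions $f^\epsilon$ satisfying \eqref{eq:shatter}. Define $\bu$ and $A$ as in the proof of Theorem~\ref{thm:decouple}. Then
\[
A_{tt}=\E\big[\,|f^\epsilon(\x_t)-\bw_t|\ \big|\ \epsilon_{1:t-1}\big]\ge\beta/2 .
\]
Burkholder's weak-type inequality \cite{Burkholder} says that the square function of a real martingale with final value $M$ exceeds $z$ with probability at most $3\E|M|/z$. Apply it conditionally on $\epsilon_{1:t-1}$, with $M=f^\epsilon(\x_t)-\bw_t$. It shows that
\begin{equation}\label{eq:good}
\sum_{s\ge t}A_{ts}^2\le144\,A_{tt}^2
\end{equation}
fails with probability at most $1/4$.

Let $Z$ count the indices where \eqref{eq:good} fails, and let $N=\E_g\|\sum_sg_s\bu_s\|$. Then $\E Z\le d/4$, and $\E N\le2U$ by \eqref{eq:U}. Hence $2Z/d+N/(4U)\le1$ on some path. Fix such a path, and let $J$ be the set of indices satisfying \eqref{eq:good}. We have $m:=|J|\ge d/2$ and $N\le4U$.

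Let $A_J$ be the principal submatrix on $J$, and obtain $B$ from it by dividing row $t$ by $A_{tt}$. Then
\[
\tr B=m,\qquad\|B^+\|_F^2\le144m,\qquad\sigma_k(B)\le2\sigma_k(A_J)/\beta.
\]
Put $\delta=1/1152$. Lemma~\ref{lem:matrix} applied to $B/144$ gives $\ld(B)\ge\ld(B/144)\ge m/576=2\delta m$.

For all $z\ge0$ we have $\log(1+z)\le\delta+\delta^{-1}\log(1+z^2)$. This is clear for $z\ge1$, and for $z\le1$ it follows from $z\le\delta+z^2/(4\delta)$ and $z^2\log2\le\log(1+z^2)$. With $\rho=\beta/(8U)$ we conclude that
\[
\delta^2m\le\sum_k\log\big(1+\sigma_k(B)^2\big)\le\sum_k\log\Big(1+\frac{\sigma_k(A_J/(4U))^2}{\rho^2}\Big).
\]
By Jensen's inequality $\E_g\|\sum_{s\in J}g_s\bu_s\|\le N\le4U$, so \eqref{eq:entropy} applies to $A_J/(4U)$ on the design $(\x_t)_{t\in J}$. At radius $\delta\rho/4$ it gives
\[
\delta^2m\le2H(\delta\rho/4)+2+\delta^2m/4.
\]
Since $d\le2m$, the theorem follows with $c=\delta/32$.
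\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:type}}]
For a fixed real-valued tree $\bv$ and $\eta>0$, the inequality $\cosh z\le e^{z^2/2}$ gives $\E\exp\sum_t(\eta\epsilon_t\bv_t-\eta^2\bv_t^2/2)\le1$. By the Donsker--Varadhan formula, a random tree $\bv$ with finitely many values, jointly distributed with $\epsilon$, therefore satisfies
\begin{equation}\label{eq:DV}
\E\sum_t\Big[\epsilon_t\bv_t(\epsilon)-\frac\eta2\bv_t(\epsilon)^2\Big]\le\frac{I(\epsilon;\bv)}\eta .
\end{equation}

Fix a selection $f=f^\epsilon\in\F$ and a scale $\beta>0$. Let $x=\x_t(\epsilon)$, with $t$ uniform and independent of $\epsilon$. Apply Lemma~\ref{lem:sums} at the scales $\beta_j=2^{-j}\beta$, $j\ge0$, with independent randomness for each $j$. The resulting functions satisfy
\[
\E\sum_t\big(h_j(\x_t)-f(\x_t)\big)^2\le n\beta_j^2,\qquad I(\epsilon;h_j,h_{j+1})\le I(f;h_j)+I(f;h_{j+1})\le C\beta_j^{-p}.
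\]
Use \eqref{eq:DV} with $\bv_t=(h_{j+1}-h_j)(\x_t)$ and optimize over $\eta$. This gives
\[
\E\sum_t\epsilon_t(h_{j+1}-h_j)(\x_t)\le C\sqrt n\,\beta_j^{1-p/2}.
\]
These bounds are summable because $p<2$. Also $|\E\sum_t\epsilon_t(f-h_j)(\x_t)|\le n\beta_j\to0$. Hence $\E\sum_t\epsilon_t(f-h_0)(\x_t)\le C\sqrt n\,\beta^{1-p/2}$.

Next,
\[
(f(\x_t)-\bmu_t)^2\ge\tfrac12(h_0(\x_t)-\bmu_t)^2-(f(\x_t)-h_0(\x_t))^2.
\]
Applying \eqref{eq:DV} to $\bv_t=h_0(\x_t)-\bmu_t$ with $\eta=\lambda/2$, we obtain
\[
\Off_\lambda(\x,\bmu)\le C\lambda^{-1}\beta^{-p}+\tfrac12\lambda n\beta^2+C\sqrt n\,\beta^{1-p/2}.
\]
The choice $\beta=(\lambda^2n)^{-1/(p+2)}$ proves the bound on the offset complexity.

For the dimension, take $f^\epsilon$ satisfying \eqref{eq:shatter} on a tree of depth $d$, and take $h$ from Lemma~\ref{lem:sums} at scale $\beta/4$. Let $\bv_t=\sign(h(\x_t)-\bw_t)\in\{\pm1\}$. If $\bv_t\ne\epsilon_t$, then $|h(\x_t)-f^\epsilon(\x_t)|\ge\beta/2$, so the expected number of such $t$ is at most $d/4$. Thus $\E\sum_t\epsilon_t\bv_t\ge d/2$. Now \eqref{eq:DV} with $\eta=1/2$ gives $d\le8I(f;h)\le C\beta^{-p}$.
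\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sums}}]
For $\beta\ge1$ take $h=0$, so assume $\beta<1$. Let $\nu$ be the law of $x$, supported on $N$ points, and let $\bar f=\E f$. Put $f_1=f$, and let $f_2,f_3,\dots$ be i.i.d.\ copies of $f$, independent of $(f,x)$. For $l\ge0$ define
\[
S_l=\sum_{i\le2^l}(f_i-\bar f),\qquad Y_l=S_{l+1}-S_l .
\]
Then $Y_l$ has the law of $S_l$ and is independent of $(S_l,x)$. By symmetrization and type, $(\E\|Y_l\|^2)^{1/2}\le2T\,2^{l/\tau}$.

Let $\beta_l=\beta/(4(l+1)^2)$, so that $\sum_l\beta_l\le\beta/2$. Let $\kappa_l=\lceil2^{-l/\tau}\|Y_l\|\rceil$, an integer whose second moment is bounded in terms of $T$. Let $Q_l$ be a point closest to $Y_l$ in a fixed minimal $\beta_l$-cover of $\kappa_l2^{l/\tau}\F$ in $L_2(\nu)$. Its Shannon entropy satisfies
\[
\Ent(Q_l)\le\Ent(\kappa_l)+\E\big(a\kappa_l2^{l/\tau}/\beta_l\big)^p\le C\,2^{lp/\tau}\beta_l^{-p}.
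\]
Because $Y_l$ is independent of $x$, we also have $\E(Y_l(x)-Q_l(x))^2\le\beta_l^2$.

Fix a large integer $L$. Let $Q$ be $S_L$ with its values on the support of $\nu$ rounded to the nearest multiple of $\beta$. Then $\Ent(Q)\le N\log(2+2^{L+2}/\beta)$. Define
\[
h=\bar f+Q-\sum_{l<L}Q_l .
\]
Since $f=\bar f+S_L-\sum_{l<L}Y_l$, the triangle inequality gives $\E(h(x)-f(x))^2\le\beta^2$.

To bound the information, let $M_l=(Q_l,\dots,Q_{L-1},Q)$ and $i_l=I(S_l;M_l)$ for $l\le L$. The variable $M_{l+1}$ is a function of $S_l+Y_l$ and of $Y_{l+1},\dots,Y_{L-1}$, and the latter are independent of $(S_l,Y_l)$. As $S_l$ and $Y_l$ are i.i.d.,
\[
2I(S_l;M_{l+1})=I(S_l;M_{l+1})+I(Y_l;M_{l+1})\le I(S_l,Y_l;M_{l+1})=i_{l+1}.
\]
The chain rule then gives $i_l\le\Ent(Q_l)+i_{l+1}/2$. Therefore
\[
I(f;h)\le i_0\le\sum_{l<L}2^{-l}\Ent(Q_l)+2^{-L}\Ent(Q)\le C\beta^{-p}\sum_{l\ge0}(l+1)^{2p}2^{-l(1-p/\tau)}+2^{-L}\Ent(Q).
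\]
The series converges because $p<\tau$, and the last term is at most $1$ for large $L$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lower}}]
Take $v_1,\dots,v_m$ and $A$ as in the definition of $\D_1$. Let $S=(AA^\top)^{1/2}$, and write $\Id+S=RO^\top$ with $O$ orthogonal, $R$ lower triangular and $R_{tt}>0$. Since $R^{-1}$ is a contraction, $R_{tt}\ge1$. Put
\[
B=SO=R-O .
\]
As $BB^\top=AA^\top$, we have $B=AP$ for a matrix $P$ of operator norm at most one. Let $u_s=\sum_iP_{is}v_i$, so that $u_s(x_t)=B_{ts}$. The covariance of $Pg$ is at most $\Id$, so Jensen's inequality gives $\E\|\sum_sg_su_s\|\le1$. It follows that
\[
\max_s\|u_s\|\le\E\Big\|\sum_s\epsilon_su_s\Big\|\le\sqrt{\pi/2}<4/3.
\]
In particular $0\le B_{tt}\le4/3$. Using $B_{tt}=(R_{tt}-1)+(1-O_{tt})$, and $B_{ts}=-O_{ts}$ for $s>t$, we get
\begin{equation}\label{eq:B}
\tr B\ge\sum_t\log R_{tt}=\ld(A),\qquad\sum_{s\ge t}B_{ts}^2\le B_{tt}^2+1-O_{tt}^2\le B_{tt}^2+2B_{tt}\le4B_{tt}.
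\end{equation}

Let $\chi_s$ be the indicator that $\|\sum_{i\le j}\epsilon_iu_i\|\le8/3$ for all $j<s$. By Doob's maximal inequality, $\E\chi_s\ge1/2$. The stopped martingale $f_t=\frac1{16}\sum_{s\le t}\chi_s\epsilon_su_s$ always has norm at most $1/4$. The adversary plays
\[
y_t=f_{t-1}(x_t)+\epsilon_t/2\in[-1,1].
\]
Any forecaster has expected loss at least $1/4$ in each round. For the comparator $f_n\in\F$, \eqref{eq:B} gives
\[
\E\big(f_n(x_t)-y_t\big)^2=\frac14-\frac{B_{tt}\,\E\chi_t}{16}+\frac1{256}\sum_{s\ge t}B_{ts}^2\,\E\chi_s\le\frac14-\frac{B_{tt}}{64}.
\]
So the expected regret is at least $\tr B/64\ge\ld(A)/64$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:necessary}}]
Let $\delta\in(0,1)$. Against covariates $\delta\x_t(\epsilon)$ and outcomes $\epsilon_t$, any forecaster has expected regret at least $2\delta\,\E\|\sum_t\epsilon_t\x_t\|_*-n\delta^2$.

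For a fixed design $\delta z_{1:n}$ with $z_t\in\X$, we use the strategy of \cite{CBL}. Let $\phi$ be the multilinear function that equals $\|\sum_ty_tz_t\|_*$ on $\{\pm1\}^n$. By convexity it dominates this norm on $[-1,1]^n$. We can write $\phi(y)=\phi(0)+\sum_ty_tb_t(y_{1:t-1})$ with $|b_t|\le1$. Predicting $\delta b_t$ gives
\[
V(\delta z_{1:n})\le n\delta^2+2\delta\phi(0)=n\delta^2+2\delta\,\E\Big\|\sum_t\epsilon'_tz_t\Big\|_* .
\]
Apply this on each path of $\x$, combine the two bounds, divide by $2\delta$, and let $\delta\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sharp}}]
Let $\X=\mathbb N$, and let $BV$ be the space of sequences with norm $|f(1)|+\sum_i|f(i+1)-f(i)|$. Its unit ball has $L_2(\nu)$ entropy at most $C/\beta$ for every probability measure $\nu$ \cite[Theorem 2.7.5]{vdVW}. For $\tau=1$ take $\B=BV$.

For $1<\tau<2$, take the real interpolation space $\B=(BV,\ell_\infty)_{\theta,\tau}$ with $\theta=1-1/\tau$, normalized so that $\|f\|_\infty\le\|f\|$. Pisier and Xu \cite{PX} proved that this space has type $\tau$. By the standard bound on the $K$-functional, for each $u>0$ every $f\in\F$ splits as $f'+f''$ with $\|f'\|_{BV}+u\|f''\|_\infty\le Cu^\theta$. For $u=\beta^{-\tau}$ this gives $\|f''\|_\infty\le C\beta$ and $\|f'\|_{BV}\le C\beta^{1-\tau}$. Hence $H((C+1)\beta)\le C'\beta^{-\tau}$.

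In both cases there is $c_0\in(0,1]$ such that $\F$ contains all the step functions $c_0\sign(\cdot-i-\frac12)$. Choose covariates by binary search and outcomes $y_t=c_0\epsilon_t$. Some step function has zero loss, while any forecaster has expected loss at least $c_0^2n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:square} and~\ref{thm:rates}}]
By Theorem~\ref{thm:decouple}, Lemma~\ref{lem:algo} applies with $\Phi=24U\D_\lambda/\lambda$. Thus
\begin{equation}\label{eq:master}
\Reg_n\le\frac{24GU}\lambda\D_\lambda(x_{1:n})+n\sup_{|z|\le2}\Big\{\frac{G\lambda}2z^2-\LD(z)\Big\}.
\end{equation}
For square loss take $\lambda=1/2$. The last term vanishes and $\D_{1/2}\le\D_1$. Together with Lemma~\ref{lem:lower}, this proves Theorem~\ref{thm:square}.

For Theorem~\ref{thm:rates}, insert the bounds of Lemma~\ref{lem:entropy} into \eqref{eq:master}.
\begin{itemize}
\item If $r=2$, take $\lambda=2K/G$. The last term vanishes.
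\item If $r>2$ and $p\ge2$, take $\lambda=1/n$. The last term is at most $2G$.
\item If $r>2$ and $p<2$, the last term is at most $Cn\lambda^{r/(r-2)}$. With $\lambda=n^{-(r-2)/(2(r-1)+p)}$, both it and $\lambda^{-1}(\lambda^2n)^{p/(p+2)}$ are $O(n^{1-r/(2(r-1)+p)})$.
\end{itemize}
For the final claim, use the same values of $\lambda$ and let $\Phi$ be the constant bound of Theorem~\ref{thm:type}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:algo}}]
The map $\psi\mapsto\Rel_t(\psi)$ is finite, monotone, convex, and $1$-Lipschitz in the supremum norm. So $\Rel_t(\psi^{b,1})-\Rel_t(\psi^{b,-1})$ is continuous in $b$. Since $|f(x_t)|\le1$, it is nonnegative at $b=-1$ and nonpositive at $b=1$. Hence it has a zero.

Joining two continuation trees under a root labeled $(x_t,b)$ shows that
\[
\tfrac12\Rel_t(\psi^{b,1})+\tfrac12\Rel_t(\psi^{b,-1})\le\Rel_{t-1}(\psi_{t-1}).
\]
At $b=\pred_t$ the two terms on the left are equal. Convexity in $\eta\in[-1,1]$ then gives $\Rel_t(\psi_t)\le\Rel_{t-1}(\psi_{t-1})$. By induction and the hypothesis,
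\[
\sup_{f\in\F}\psi_n(f)-\Phi(x_{1:n})=\Rel_n(\psi_n)\le\Rel_0(0)\le0 .
\]
Finally, for $f\in\F$ and $z_t=f(x_t)-\pred_t$, the definition of $\LD$ gives
\[
\sum_t\big[\ell(\pred_t,y_t)-\ell(f(x_t),y_t)\big]\le\sum_t\big[G\eta_tz_t-\LD(z_t)\big]=G\psi_n(f)+\sum_t\Big[\frac{G\lambda}2z_t^2-\LD(z_t)\Big].\qedhere
\]
\end{proof}

\end{document}
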